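# WEIGHTED MATROID PARITY IN DIRECT SUMS: HOW FAR SEPARABILITY CAN BE RELAXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let M be a direct sum of matroids whose elements are grouped into n weighted pairs. We show that an independent union of pairs of maximum weight can be found in deterministic polynomial time, provided the same problem can be solved for each summand separately, after coloops and parallel elements are added to it. The same holds for 2-sums.

Now suppose that the summands are known only through independence tests. Regard them as the vertices of a graph H, with the pairs as edges. Let β be the largest number of edge-disjoint closed trails of odd length through one vertex. We solve the weighted problem in $16^\beta n^{O(1)}$ steps. For every H with β ≥ 2, at least $2^\beta/(\beta+1)$ tests are necessary for a deterministic algorithm, even with unit weights. Thus a family of graphs admits a polynomial algorithm for all matroids if and only if β = O(log n). The case β = 0 is weighted matroid intersection.

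## 1. PROBLEM DEFINITION

Let the elements of a matroid M be partitioned into n pairs $\{x,\bar x\}$, each with a nonnegative integer weight. The *weighted parity problem* asks for an independent union of pairs of maximum total weight.

Lawler [1] introduced the problem and proposed a polynomial algorithm for unit weights that uses only independence tests. Lovász [2] and Jensen and Korte [3] showed that no such algorithm exists. Two observations of [1] remain valid, however. If M is a direct sum of matroids of rank one, the problem is graph matching. If M is *separable*, that is, a direct sum of two matroids which split every pair, the problem is matroid intersection. Both cases are polynomial with weights [4], [5]. We determine how far they extend.

Let $M=M_1\oplus\dots\oplus M_s$. Let H have a vertex for each summand and an edge for each pair, with loops and multiple edges allowed. The elements of M are the half-edges of H. This is the matchoid model of Jenkyns [6].

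A *parity subroutine* for $M_i$ solves the weighted parity problem, for any pairing and weights, on every matroid obtained from $M_i$ by adding coloops and then replacing elements by parallel copies. An independence test or a subroutine call counts as one step, and independence tests are available for all summands. By polynomial preprocessing [7], we may assume that the weights have $n^{O(1)}$ bits.

**Theorem 1.1**

If every $M_i$ has a parity subroutine, the weighted parity problem on M can be solved deterministically in polynomial time. The same is true if M is given as an iterated 2-sum of the $M_i$.

Summands represented over finite fields have polynomial subroutines, by Iwata and Kobayashi [8]. So do arbitrary summands of bounded rank or with O(log n) elements: try each base and solve a matching problem. Theorem 1.1 allows these to be mixed freely, and the fields may differ.

For a set $V_0$ of vertices of H, let $\beta=\beta(H,V_0)$ be the largest number of edge-disjoint closed trails of odd length that all pass through one vertex of $V_0$. A trail may repeat vertices but not edges.

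**Theorem 1.2**

(a) If every summand outside $V_0$ has a parity subroutine, the weighted parity problem can be solved deterministically in $16^\beta n^{O(1)}$ steps.

(b) Fix any H and $V_0$ with β ≥ 2. Every deterministic algorithm needs at least $\binom{\beta}{\lfloor\beta/2\rfloor}$ independence tests in the worst case. This holds with unit weights, when one summand in $V_0$ is unknown and all the others are known partition matroids. A randomized algorithm with error at most 1/3 needs at least a third as many tests.

When $V_0$ contains every vertex, β = 0 says that H is bipartite, which is separability. In general, the problem remains polynomial exactly as long as β = O(log n). We do not determine the base of the exponential, which lies between 2 and 16.

The closest earlier work is that of Kazda, Kolmogorov and Rolínek [9]. They treat the unweighted problem for even delta-matroids given by lists of their feasible sets, and they point out that their method does not cover matrix representations. We borrow their idea of shrinking a blossom to one element in each summand. Weighted systems of delta-matroids also appear in the preprint [10], and we claim no priority for the special case of explicitly listed summands. Here the summands are black boxes.

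Our algorithm stores a solution for each possible defect and recovers blossoms from these solutions. For graphs, this idea occurs in Sebő [11] and in Cygan, Gabow and Sankowski [12]. We use it only to test optimality, and then turn the test into an optimization algorithm, in the spirit of Schulz [13].

## 2. PROBLEM REDUCTIONS

We write △ for symmetric difference. A *step* from u to v in $\mathbb Z^m$ is a signed unit vector whose addition to u reduces the $\ell_1$-distance to v. Let $g:\mathbb Z^m\to\mathbb R\cup\{\infty\}$ have finite nonempty domain. It is *M-convex* if, for all u, v in its domain and every step s from u to v, there is a step s′ from u + s to v with

$$g(u+s+s')+g(v-s-s')\le g(u)+g(v). \tag{2.1}$$

This property is preserved by direct sums, by adding affine functions, and by translating, reflecting or fixing coordinates, as long as the domain stays nonempty. We use two published facts.

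(2.2) Replace a group of coordinates by their sum, and minimize over all points with that sum. The resulting function is M-convex (Kobayashi, Murota and Tanaka [14]).

(2.3) A point u of the domain minimizes g if $g(u)\le g(u+s+s')$ for all signed unit vectors s, s′ (Murota [15]).

A *valuation* ω is an M-convex function with domain in $\{0,1\}^m$, regarded as a set function. Sets of finite cost are *feasible*. By (2.1), their sizes all have the same parity. A linear cost on the bases of a matroid is a valuation, by symmetric base exchange.

To *fold* a set A is to replace it by one new element a. The *image* of F is F − A, together with a if |F ∩ A| is odd. The new cost of a set is the least cost of a preimage.

Folding preserves valuations. Indeed, take the direct sum with the function which is zero on the even subsets of A′ + a, where A′ is a copy of A. Reflect the copy, merge each element with its copy by (2.2), and fix the merged coordinates at zero.

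Let $\omega_1,\dots,\omega_s$ be integer valuations on disjoint sets $E_i$, whose finite values have absolute value at most C. Let ω be their direct sum. Pair the elements, and give each pair p an integer cost $a_p$. The *pattern* of F is the set T(F) of pairs that meet F in exactly one element. Our general problem is

$$\text{minimize}\quad \omega(F)+\sum_{p\in T(F)}a_p . \tag{2.4}$$

The *laminar problem* for $\omega_i$ takes a laminar family $\mathcal L$ on $E_i$ and rational numbers $z_A$. It asks for the minimum, and a minimizer, of

$$\omega_i(F)+\sum_{A\in\mathcal L}z_A\,(|F\cap A|\bmod 2).$$

Singletons provide linear costs. Large coefficients allow us to prescribe parities.

**Theorem 2.1**

Given a subroutine for the laminar problem of each $\omega_i$, problem (2.4) can be solved in time polynomial in the number of elements, log C and the length of a.

The proof occupies Sections 3–6.

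**Lemma 2.2**

If $\omega_i$ is a linear cost on the bases of $M_i$, its laminar problem can be solved by one call to a parity subroutine.

*Proof:*

Add the singletons to $\mathcal L$ and absorb the linear cost into their coefficients. Represent $\mathcal L$ by a rooted tree, in which the edge above A has length $|z_A|$. Let N be the set of edges with $z_A<0$. Place each element at its leaf. Add a coloop at each vertex of odd degree in N, and one more at the root if the rank of $M_i$ is odd.

Call the coloops and the elements of a base B *terminals*. Their number is even. The cost of B is the sum of the negative coefficients, plus the length of the edges that have an odd number of terminals on each side. In a tree, this length is the least total distance of a perfect matching of the terminals.

Following [1, Section 2], create a pair of parallel copies for every two elements, including the coloops. Give it weight L minus their distance, where L is large. An optimal parity set yields an optimal base. ∎

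*Proof of Theorem 1.1:*

Give a base B the cost $-\sum_{x\in B}w(x)$, where w(x) is the weight of the pair containing x. Let $a_p$ be the weight of p. Then (2.4) is minus twice the weight of the pairs contained in B. Every independent set extends to a base, so Theorem 2.1 and Lemma 2.2 apply.

The bases of an iterated 2-sum come from those bases of the direct sum that contain exactly one copy of each basepoint. Pair the two copies, give them linear cost zero, and give their pair a large negative $a_p$. ∎

## 3. WITNESSES

A *system* is a direct sum ω of valuations, together with a partition of its m elements into k *blocks*. Blocks may cut across summands. The *type* of a set F is the vector $(|F\cap Q|-1)_Q$, indexed by the blocks. Let g(v) be the least cost of a set of type v. By (2.2), g is M-convex.

Let $\delta_Q$ denote the unit vector of block Q. A *list* consists of one feasible set $W_Q$ of type $-\delta_Q$ for each Q, called its *witness*. Thus $W_Q$ misses Q and meets every other block once. The list is *optimal* if every witness has least cost within its type. It is *strict* if every witness is the only such set.

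In Sections 3–6, polynomial time includes calls to the laminar subroutines.

**Theorem 3.1**

There is a polynomial-time test that accepts every strict list and rejects every list that is not optimal.

We first show that this test suffices.

**Lemma 3.2**

Let ω be integral, and let c and c′ be integer linear costs. From a strict list for ω + c, an optimal list for ω + c′ can be found in polynomial time.

*Proof:*

Number the elements 0, …, m − 1 and put

$$\Psi(F)=3^m(\omega(F)+c(F))+\sum_{j\in F}3^j .$$

Distinct sets have distinct integer costs, and the given list is optimal for Ψ. We change c to c′ one element x at a time. To do so, add θ to the cost of x, and move θ from 0 to $3^m(c'(x)-c(x))$. Suppose that θ increases; the other case is symmetric.

There are no ties at either endpoint, or when θ is half an odd integer. At these values, Theorem 3.1 decides optimality. The values at which a fixed list is optimal form an interval. So binary search either confirms the list up to the endpoint, or finds an integer θ* such that the list is optimal at θ* − 1/2 but not at θ* + 1/2.

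Suppose that $W_Q$ must be replaced by F at θ*. Then $x\in W_Q-F$, and

$$\Psi(F)-\Psi(W_Q)=\theta^* .$$

Reduce this equation modulo $3^m$. By uniqueness of balanced ternary expansions, it determines the difference of the incidence vectors of F and $W_Q$. Add that vector to each witness. Keep the result whenever it is a set of the same type and is cheaper at θ* + 1/2. The list is now optimal again. Each witness changes at most once for each x. ∎

*Proof of Theorem 2.1, assuming Theorem 3.1:*

Let a feasible set with pattern T be given. We first show how to find a cheapest set with pattern T, and one with pattern T △ {p, q} if any exists. Reflect coordinates so that the given set becomes empty.

Build a system as follows. For each element x, add an element x′ and a block $Q_x=\{x,x'\}$. For each pair $p=\{x,\bar x\}$, add an element $r_p$, and a summand that is zero on the even subsets of $\{x',\bar x',r_p\}$. The elements $r_p$ form one more block R.

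Let $W_R$ consist of all primed elements, and put $W_{Q_x}=W_R-x'+r_p$ for x ∈ p. These are the only feasible sets of their types that avoid all original elements. They therefore form a strict list when each original element is given a large extra cost.

Use Lemma 3.2 to remove the extra costs and to give $r_q$ a large negative cost. Sets of type $-\delta_R$ correspond to solutions with pattern T. For x ∈ p and q ≠ p, sets of type $-\delta_{Q_x}$ containing $r_q$ correspond to solutions with pattern T △ {p, q} in which x is unchanged. Every solution with that pattern leaves one of $x,\bar x$ unchanged. Hence the optimal list contains the required solutions.

Now let h(T) be the least value of (2.4) among sets with pattern T. It is a valuation, obtained by folding every pair and adding a linear function. Start with any feasible pattern $T_0$, and number the pairs $p_1,p_2,\dots$. Let $T_i$ minimize h among the patterns that differ from $T_0$ only in $p_1,\dots,p_i$.

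Suppose that a minimizer T* at stage i + 1 differs from $T_i$ at $p_{i+1}$. By (2.1), there is j ≤ i with

$$h(T_i\triangle\{p_{i+1},p_j\})+h(T^*\triangle\{p_{i+1},p_j\})\le h(T_i)+h(T^*).$$

The second term on the left is at least $h(T_i)$. So $T_{i+1}$ can be chosen among $T_i$ and the patterns $T_i\triangle\{p_{i+1},p_j\}$ with j ≤ i. We can evaluate all of these, and the last stage solves (2.4). ∎

## 4. BLOSSOMS

A system is *normalized* if

- distinct feasible sets of the same type have distinct costs;
- $g(-\delta_Q)=0$ for every Q;
- $\min_Q g(\delta_Q)=0$.

In such a system, let $W_Q$ and $D_Q$ be the cheapest sets of types $-\delta_Q$ and $\delta_Q$, the latter when it exists. Choose A with $g(\delta_A)=0$, and put $Z=W_A\triangle D_A$. Every block meets Z in zero or two elements. Let $\mathcal S$ be the family of blocks that meet Z. Their union U is the *blossom*.

**Lemma 4.1**

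(a) For every $B\in\mathcal S$ we have $g(\delta_B)=0$, and both $W_B$ and $D_B$ agree with $W_A$ outside Z.

(b) Some set $W_Q+x+y$, with x ∈ Q and $y\notin W_Q+x$, has cost zero.

*Proof:*

Start with $F_0=W_A$ and $Q_0=A$. Suppose that $F_j$ and $F_j\triangle Z$ have cost zero and opposite types $\pm\delta_{Q_j}$. Choose $x_j\in Q_j\cap Z$, different from $y_{j-1}$ if j > 0. By (2.1), there is $y_j\in Z-x_j$ such that

$$F_{j+1}=F_j\triangle\{x_j,y_j\}\quad\text{and}\quad F_{j+1}\triangle Z$$

have total cost at most zero. They have opposite unit types at the block $Q_{j+1}$ containing $y_j$. So both have cost zero, and the process continues.

Consider the first repetition $Q_i=Q_j$, with i < j. By uniqueness, $F_j$ is $F_i$ or $F_i\triangle Z$. But $y_i\in F_i\triangle F_j$, so $F_i\triangle F_j=Z$. Hence every block of $\mathcal S$ has been visited, which proves (a).

The types of $F_i$ and $F_j$ have opposite signs. At some intermediate exchange, therefore, one of the two sets passes from a negative to a positive unit type. This proves (b). ∎

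We next record two instances of (2.1), valid in any system. Let A ≠ B be blocks and let s be a signed unit vector. If $s\notin\{\delta_A,-\delta_B\}$, start at $-\delta_B$ with the step $\delta_B$. This gives

$$g(-\delta_A+\delta_B+s)+g(-\delta_B)\ge\min\{g(s)+g(-\delta_A),\ g(\delta_B)+g(-\delta_A-\delta_B+s)\}. \tag{4.1}$$

If s is supported outside A and B, put $v_\pm=\pm\delta_A-\delta_B+s$. Start at $\pm\delta_A$ with the step $\mp\delta_A$. For either choice of sign,

$$g(v_\mp)+g(\pm\delta_A)\ge\min\{g(v_\pm)+g(\mp\delta_A),\ g(s)+g(-\delta_B)\}. \tag{4.2}$$

**Lemma 4.2**

If the type of F vanishes outside $\mathcal S$, then ω(F) ≥ 0. If its restriction to the blocks outside $\mathcal S$ is a signed unit vector s, then ω(F) ≥ g(s).

*Proof:*

We claim that, for every $B\in\mathcal S$ and every signed unit vector s,

$$g(-\delta_A\pm\delta_B+s)\ge g(s). \tag{4.3}$$

If two of the three terms cancel, this follows from $g(\pm\delta_Q)=0$ for $Q\in\mathcal S$. If a coordinate is below −1, the left side is infinite. In the remaining cases B ≠ A, and (4.1) reduces the plus sign to the minus sign. For the minus sign, s is supported outside A and B.

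Suppose that $g(v_-)<g(s)$. Then

$$g(v_-)+g(\delta_A)<g(s)+g(-\delta_B).$$

This inequality and the two versions of (4.2) imply

$$g(v_-)+g(\delta_A)=g(v_+)+g(-\delta_A). \tag{4.4}$$

Take x ∈ Z ∩ B and raise its cost by a small η > 0. The strict inequality persists, so (4.4) still holds. Sets of type $v_\pm$ miss B, so their costs do not change. On the other hand, x belongs to exactly one of the unique minimizers $W_A$ and $D_A$. Thus exactly one term of (4.4) changes. This contradiction proves (4.3).

Fix the coordinates outside $\mathcal S$ at zero. By (4.3) and (2.3), $-\delta_A$ minimizes the resulting function. This is the first assertion.

For the second, let v be the type of F. Apply (2.1) from $-\delta_A$ to v, with first step s. The second step s′ is supported in $\mathcal S$. By (4.3) and the first assertion,

$$g(v)\ge g(-\delta_A+s+s')+g(v-s-s')\ge g(s). \qquad ∎$$

The proof used only that $g(\pm\delta_B)=0$ for $B\in\mathcal S$, and that $W_A$ and $D_A$ are unique minimizers.

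To *shrink* U, fold each nonempty set $U\cap E_i$ into one element. Reflect that element, if necessary, so that it is absent from the image of $W_A$. The new elements form one *shrunk block* $Q^*$, which replaces the blocks of $\mathcal S$. The result is again a system.

The feasible sets of each summand have constant parity. Consequently, the image of a feasible set F is determined by F − U.

**Lemma 4.3**

The sets $W_B$, for $B\in\mathcal S$, have a common image. This image and the images of the other witnesses form a strict list for the shrunk system. They all have cost zero, and every set of positive unit type has nonnegative cost.

*Proof:*

The first statement follows from Lemma 4.1(a). By Lemma 4.2, every set of unit type in the shrunk system has nonnegative cost.

Let $Y\notin\mathcal S$. Suppose that F has cost zero and that its type outside $\mathcal S$ is $-\delta_Y$. We claim that F agrees with $W_Y$ outside U. If they differ at x ∉ U, change the cost of x slightly so that F becomes cheaper than $W_Y$. Add a constant to keep the cost of $W_A$ at zero.

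All minimizers within types are unchanged. By Lemma 4.1(a), we still have $g(\pm\delta_B)=0$ for $B\in\mathcal S$. Lemma 4.2 therefore still applies, and says that F is not cheaper than $W_Y$. This proves the claim. The same argument shows that a set of cost zero whose type vanishes outside $\mathcal S$ agrees with $W_A$ outside U.

It remains to check that the image of $W_Y$ contains exactly one element of $Q^*$. In the shrunk valuation, apply (2.2) to every block except $Q^*$. Apply (2.1) from the image of $W_A$ to the image of $W_Y$, with first step $-\delta_Y$. The second step must add an element of $Q^*$.

We obtain two sets of total cost at most zero. One has type $-\delta_Y$. The other meets every block except $Q^*$ once, so its cost is nonnegative by Lemma 4.2. Hence the first has cost zero. By the claim, it is the image of $W_Y$. ∎

The following lemma covers the case in which no blossom exists.

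**Lemma 4.4**

Suppose that $g(-\delta_Q)=0$ and $g(\delta_Q)=\infty$ for every Q. Let t bound the absolute values of the finite costs. Then every optimal witness minimizes ω(F) − t|F| over all feasible sets.

*Proof:*

Apply (2.3) at the type $-\delta_A$. Two negative steps raise the term −t|F| by 2t and cannot improve the cost. Otherwise the new type is a unit vector, or has the form $-\delta_A+\delta_B+s$ covered by (4.1). In the latter case its g-value is at least g(s). Thus the value is nonnegative if the size of the set is unchanged, and infinite if the size increases. ∎

## 5. DUAL CERTIFICATES

Consider a sequence of shrinkings. Each uses a current witness as $W_A$, and an arbitrary family of current blocks containing A as $\mathcal S$. For a block Q occurring in the sequence and an original set F, let $n_Q(F)$ be the number of elements of Q in the corresponding image of F.

When $\mathcal S$ is shrunk to $Q^*$,

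$$n_{Q^*}(F)\equiv\sum_{B\in\mathcal S}n_B(F)-(|\mathcal S|-1)\pmod 2 .$$

By induction, $n_Q(F)$ is odd whenever F meets once every original block absorbed in Q.

Given a number $y_Q$ for each block in the sequence, put

$$\Phi(F)=\omega(F)+\sum_Q y_Q\,n_Q(F).$$

Every element occurring in the sequence records the parity of a subset of one $E_i$, possibly complemented. These subsets form a laminar family. Hence Φ can be minimized by one laminar problem for each summand.

**Lemma 5.1**

The original list $(W_R)$ is optimal if the following conditions hold.

(5.1) $y_Q\le0$ for every shrunk block Q.

(5.2) For every shrunk block Q, $n_Q(W_R)$ is 0 if R is absorbed in Q, and 1 otherwise.

(5.3) Every $W_R$ minimizes Φ.

*Proof:*

Let F have type $-\delta_R$. For an original block Q we have $n_Q(F)=n_Q(W_R)$. For a shrunk block, the parity observation and (5.2) give $n_Q(F)\ge n_Q(W_R)$. Therefore

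$$\omega(F)-\omega(W_R)\ge\Phi(F)-\Phi(W_R)\ge0. \qquad ∎$$## 6. TESTING ALGORITHM

We compute with polynomials in a positive infinitesimal ε. In the steps below, ω, $W_Q$ and k refer to the current system, and m is the original number of elements.

**Step 0 (Start)**

Take the given system and list. Set r = 1.

**Step 1 (Tie-breaking)**

Add $\varepsilon^{(r-1)m+j}$ to the cost of the j-th current element, for j = 1, 2, …. Then add

$$\sum_Q\omega(W_Q)(|F\cap Q|-1)$$

to the cost of each set F. All witnesses now have cost zero.

**Step 2 (Search)**

Among the feasible sets $W_Q+x+y$ with x ∈ Q and $y\notin W_Q+x$, find a cheapest one, D. Let its cost be 2t. If there is none, let t be an integer bounding the absolute values of all finite costs.

Subtract t(|F| − k + 1) from the cost of each set F. If D does not exist, go to Step 4.

**Step 3 (Shrinking)**

Let A be the block containing y. Shrink the union of the blocks that meet $D\triangle W_A$. Use the image of $W_A$ as the witness of the new block, and replace the witnesses of the other remaining blocks by their images. Reject if an image has the wrong type. Otherwise increase r by one and return to Step 1.

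**Step 4 (Verification)**

Regard all the terms added in Steps 1 and 2 as functions of an original set. Add them to the original valuation and put ε = 0. Up to a constant, the result is a function Φ as in Section 5. Accept if and only if the original list satisfies (5.1)–(5.3).

*Proof of Theorem 3.1:*

The nonempty set $D\triangle W_A$ meets each summand evenly. Each shrinking therefore reduces the number of elements, and there are at most m + 1 rounds.

A value of the current valuation is found by laminar problems in which the parities of the current elements are prescribed. In each round, the magnitudes of the coefficients grow by a factor polynomial in m, and denominators at most double. All polynomials have degree $O(m^2)$. Thus a rational ε of polynomial length can replace the infinitesimal in the subroutine calls. The running time is polynomial.

By Lemma 5.1, an accepted list is optimal. It remains to show that a strict list is accepted.

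Suppose that the current list is strict at the start of a round. Step 1 preserves this and separates all costs within each type, because its new powers of ε are higher than all earlier ones.

Suppose that $2\mu=\min_Qg(\delta_Q)$ is finite after Step 1. Subtracting μ(|F| − k + 1) would normalize the system. By Lemma 4.1(b), Step 2 finds t = μ and $D=D_A$. By Lemma 4.3, Step 3 does not reject, and the next list is strict. If instead the minimum is infinite, we reach Step 4 with the conclusion of Lemma 4.4.

We check the three conditions. By Lemma 4.3, every round after the first begins with witnesses of cost zero and with $g(\delta_Q)\ge0$ for all Q. In such a round, the multipliers $\omega(W_Q)$ of Step 1 vanish at ε = 0, and the number t is nonnegative at ε = 0. Shrunk blocks occur only in these rounds. This gives (5.1).

Also by Lemma 4.3, the image of each original witness $W_R$ is always the witness of the current block that has absorbed R. This gives (5.2).

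Finally, the accumulated cost of $W_R$ always equals the current cost of its image. Adding terms preserves this equality, and so does shrinking, since both costs are then zero. The current cost of any set is the least accumulated cost of a preimage. By Lemma 4.4, each $W_R$ therefore minimizes the final accumulated cost. It still does so at ε = 0, which gives (5.3). ∎

This completes the proofs of Theorems 2.1 and 1.1.

## 7. COMPLEXITY OF THE PARITY PROBLEM

We use the following result of Chudnovsky et al. [16], with the algorithm of [17]. Let the edges of a graph be labelled 0 or 1, and let X be a set of terminals. An *odd X-path* has distinct ends in X, no interior vertex in X, and odd total label. If at most b such paths can be vertex-disjoint, then a set of at most 2b vertices meeting all of them can be found in polynomial time.

Fix $v\in V_0$, and form a graph on the half-edges of H. Join mates with label 1. Join half-edges at a common vertex other than v with label 0. Let X consist of the half-edges at v. Odd X-paths describe odd closed trails through v, and every such trail contains one that is described in this way. We obtain the following statement, which is also the starting point of Ibrahimpur and Swamy [18].

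(7.1) For each $v\in V_0$, a set of at most 2β edges meeting all odd closed trails through v can be found in polynomial time.

A *region* is a set S of vertices with a 2-colouring. An edge is *inner* if its ends lie in S and have different colours. The *boundary* of S consists of all half-edges at S that are not on inner edges.

**Lemma 7.1**

If H is 2-edge-connected, we can find in polynomial time disjoint regions that cover $V_0$, each with at most 4β boundary elements.

*Proof:*

For $v\in V_0$, take a set T of edges as in (7.1). Let S be the vertex set of the 2-edge-connected component of v in H − T.

This component is bipartite. Otherwise, it contains an odd cycle and two edge-disjoint paths from v to that cycle. One of the two arcs of the cycle completes these paths to an odd closed trail through v. Colour S by the bipartition.

A boundary element lies either on an edge of T or on a bridge of H − T leaving S. These bridges cut off disjoint vertex sets. Each such set contains an end of an edge of T, since H has no bridge. So the boundary has at most 2|T| ≤ 4β elements.

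Let d(S) count the edges leaving S. For any two sets,

$$d(S-S')+d(S'-S)\le d(S)+d(S').$$

If two regions overlap, we may therefore remove their intersection from one of them without increasing its value of d. Its number of monochromatic edges does not increase either, so neither does the size of its boundary. The union of the regions is unchanged and their total size falls. Repeat until they are disjoint. ∎

*Proof of Theorem 1.2(a):*

First suppose that H is 2-edge-connected, apart from pendant edges whose far ends carry single coloops. Apply Lemma 7.1 without the pendant edges. If a pendant edge is attached to a region, add its far end to that region with the opposite colour. The boundaries still have size at most 4β.

Use the costs from the proof of Theorem 1.1. For each region, take the direct sum of its valuations. Fold each inner pair p and give the resulting element the cost $a_p$. Then fold all these elements into one, and pair it with a new loop, with pair cost zero.

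This gives a single valuation for the region, and the optimum of (2.4) is unchanged. Each of its feasible sets is determined by its intersection Y with the boundary.

To evaluate it, contract Y and delete the other boundary elements. The set Y is infeasible if it is dependent or if the deletion lowers the rank. Otherwise its cost is $-\sum_{x\in Y}w(x)$ minus twice the largest weight of an independent union of inner pairs. Every inner pair joins the two colour classes, so this is one weighted matroid intersection problem [5].

We can thus tabulate the valuation in $2^{4\beta}n^{O(1)}$ steps, and solve its laminar problem by inspection. Each summand outside the regions has a parity subroutine. Theorem 2.1 applies.

For general H, root each tree of 2-edge-connected components and work from the leaves. Treat the bridges at a component as pendant edges ending in coloops.

Let e be the bridge to the parent. Solve the component twice, giving e weight zero and then a very large weight. This yields the optimum $b_0$ below e when e is unused, and the optimum $b_1$ when its lower half-edge must be included. Neither value counts the weight $w_e$ of e, and $b_1=-\infty$ if that half-edge is a loop of the matroid.

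In the parent's problem, give e the weight $\max\{0,w_e+b_1-b_0\}$ and add the constant $b_0$. Backtracking recovers an optimal solution. ∎

*Proof of Theorem 1.2(b):*

Take β edge-disjoint odd closed trails through some $v\in V_0$. We may shorten them so that each visits v only at its ends. Make every half-edge outside the trails a loop of its matroid.

At a vertex u ≠ v, let the two half-edges of each passage of a trail form a parallel class. Let $M_u$ be the direct sum of these classes and the loops.

A union of pairs that is a base at every u ≠ v must use alternate edges along each trail. Since the trail has odd length, it uses either both half-edges at v or neither. Both choices are possible, independently for each trail. Call these two half-edges a *couple*.

At v we use the construction of [2], [3]. Put $\ell=\lfloor\beta/2\rfloor$. On the 2β elements in couples, let N have as bases all 2ℓ-sets except the unions of ℓ couples. For one such union J, let $N_J$ have J as an additional base. These are sparse paving matroids, since any two excluded sets share at most 2ℓ − 2 elements.

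With $M_v=N_J$, some base of M is a union of pairs. With $M_v=N$, none is. An independence test distinguishes the two instances only if the tested set meets the ground set of $M_v$ in exactly J.

There are $\binom\beta\ell$ choices of J, and a deterministic algorithm run on N must test them all. A randomized algorithm that makes q tests on N tests a uniformly random J with probability at most $q/\binom\beta\ell$. To have error at most 1/3 on all these instances, it needs this probability to be at least 1/3. ∎

Since $\binom{\beta}{\lfloor\beta/2\rfloor}\ge2^\beta/(\beta+1)$, the two parts of Theorem 1.2 give the classification stated in the abstract.
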